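# Quasi-NP-Hardness of Approximating Minimum k-Union: Submodular Function Minimization with a Single Covering Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of an explicitly given coverage function under the single covering constraint $|X|\ge k$, that is, the minimum $k$-union problem. Let $n$ be the number of sets plus the number of points. We prove that for every fixed $\varepsilon\in(0,1)$, there is no polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation algorithm unless NP has quasi-polynomial-time algorithms. We also rule out the ratio $n^{1/(\log\log n)^{14}}$ unless NP has $2^{n^{\eta}}$-time algorithms for every $\eta>0$. A bound of this form was previously known under the exponential time hypothesis. Both results hold even if the constraint may be violated by the same factor. The proof combines a local decoder with pairwise independent queries and a parameter of set systems that is exactly multiplicative under products.

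**Keywords** Submodular function minimization · Minimum $k$-union · Hardness of approximation

## 1 Introduction

Let $N$ be a finite set. A function $\rho\colon 2^N\to\mathbb R$ is *submodular* when

$$\rho(X)+\rho(Y)\ge\rho(X\cup Y)+\rho(X\cap Y)$$

holds for all $X,Y\subseteq N$. A basic example is the *coverage function* $\rho(X)=|\bigcup_{j\in X}S_j|$ of a family of finite sets $(S_j)_{j\in N}$.

Submodular minimization under covering constraints is well understood when every constraint is sparse. If each has at most $\Delta$ non-zero coefficients, then the ratio $\Delta$ is achievable, by work of Iwata and Nagano [11] and Koufogiannakis and Young [16]. Recent preprints show that improving this ratio by a constant is NP-hard even for linear costs, for $\Delta=2$ [18] and for every fixed $\Delta\ge4$ [13].

Kamiyama [12] considered what happens when one constraint is dense. He obtained the ratio

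$$\max\{\Delta_2,\min\{\Delta_1,1+\Pi\}\},$$

where $\Delta_1\ge\Delta_2$ are the two largest numbers of non-zero coefficients in a constraint, and $\Pi$ is the size of the largest connected component of $\rho$. Thus one dense constraint is harmless for linear costs, but in general this guarantee deteriorates with $\Pi$.

Svitkina and Fleischer [21] showed that a large loss is necessary in the value oracle model, already for the constraint $|X|\ge k$. Their argument does not apply to an algorithm that can read a description of $\rho$. The conversions of oracle bounds into computational bounds by Dobzinski and Vondrák [8] and Ene, Vondrák, and Wu [9] concern constant ratios and specially encoded functions.

The basic explicit case is a coverage function with the constraint $|X|\ge k$. It is called the *minimum $k$-union problem*, or *small set bipartite vertex expansion*. Chlamtáč et al. [6] gave an $O(\sqrt{|N|})$-approximation algorithm. Chlamtáč, Dinitz, and Makarychev [7] improved the ratio to $O(|N|^{1/4+\varepsilon})$ and showed that this exponent is optimal under an average-case conjecture.

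The known worst-case lower bounds use strong assumptions. Khot [14] ruled out an approximation scheme for the related densest $k$-subgraph problem, assuming that NP has no randomized subexponential-time algorithms. Khot and Saket [15] ruled out every constant ratio for bipartite expansion under a similar assumption. Manurangsi [17] proved hardness within $n^{1/(\log\log n)^c}$ for densest $k$-subgraph under the exponential time hypothesis, and this carries over to minimum $k$-union. A recent preprint proves NP-hardness of every constant ratio for a different expansion problem, uniform sparsest cut [19]. We know of no published super-constant lower bound for minimum $k$-union under the assumption that NP has no quasi-polynomial-time algorithms.

We prove that, under this last assumption, minimum $k$-union cannot be approximated in polynomial time within

$$2^{(\log n)^{1-\varepsilon}}$$

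for any fixed $\varepsilon\in(0,1)$, where $n$ is the number of sets plus the number of points. Under the same assumption, therefore, the term $1+\Pi$ in Kamiyama's ratio cannot be replaced by $2^{(\log\Pi)^{1-\varepsilon}}$, even for explicit coverage functions. The same reduction gives hardness within $n^{1/(\log\log n)^{14}}$ if NP has no subexponential-time algorithms, in the sense defined in Section 2. Appendix A gives consequences for densest subhypergraph and balanced biclique. Our reduction takes superpolynomial time and produces large sets. It thus gives neither hardness under $\mathsf P\ne\mathsf{NP}$ alone nor hardness of densest $k$-subgraph in graphs.

The proof studies the parameter $\min_{X\neq\emptyset}\rho(X)^2/|X|$. This parameter is multiplicative under products of set systems, so an inverse polylogarithmic gap suffices. We obtain such a gap by encoding the maximum cut problem with parity tests. Parity is a quadratic function of the number of ones plus a concave function of that number. The concave part is expressed by coverage terms. For pairwise independent queries, the expectation of the quadratic part depends only on the density of the chosen set, and the square in $\rho(X)^2$ supplies it.

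Several ingredients come from earlier work. The use of random-looking queries to handle a global size constraint goes back to Feige [10] and Khot [14]. Decoding a polynomial along random lines is due to Beaver and Feigenbaum [3]. Expressing parity with auxiliary variables is a standard quadratization (see [1]). The product argument is an analogue of the tensorization of hypercontractive norms [4], which has also been used to amplify hardness (see [5]).

## 2 Preliminaries

Logarithms have base 2. We write $\chi_X$ for the characteristic vector of a set $X$, and $x^+:=\max\{x,0\}$. Define

$$\mathsf{QP}:=\bigcup_{c>0}\mathsf{DTIME}\big(2^{(\log n)^c}\big),\qquad \mathsf{SUBEXP}:=\bigcap_{\eta>0}\mathsf{DTIME}\big(2^{n^\eta}\big).$$

The exponential time hypothesis implies $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$, which in turn implies $\mathsf{NP}\not\subseteq\mathsf{QP}$.

A *set system* $\mathcal S$ consists of a finite set $U$ of points and explicitly listed subsets $S_j\subseteq U$ $(j\in N)$, not necessarily distinct. Its *size* is $n:=|N|+|U|$, and its coverage function is denoted by $\rho$. Given $\mathcal S$ and $k\in\{1,\dots,|N|\}$, the problem MkU is

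$$\text{Minimize }\ \rho(X)\quad\text{subject to }\ |X|\ge k,\quad X\subseteq N.$$

We denote its optimal value by $\mathsf{OPT}$. After adding the trivial constraint $0\ge0$, MkU is the special case of the problem in [12] with a coverage objective, one cardinality constraint, $\Delta_2=0$, and $\Pi\le n$.

We prove hardness for a weak notion of approximation. A *relaxed $R$-approximation algorithm* outputs a list of subsets of $N$ such that, whenever $n$ is sufficiently large, some listed set $X$ satisfies

$$|X|\ge k/R(n),\qquad \rho(X)\le R(n)\cdot\mathsf{OPT}.$$

An ordinary $R(n)$-approximation algorithm is a special case.

Define

$$\theta(\mathcal S):=\min_{\emptyset\ne X\subseteq N}\frac{\rho(X)^2}{|X|}.$$

The *product* $\mathcal S\otimes\mathcal S'$ has point set $U\times U'$ and sets $S_j\times S'_{j'}$ for $(j,j')\in N\times N'$. The product of $t$ copies of $\mathcal S$ is denoted by $\mathcal S^t$.

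For a loopless graph $G$ with at least one edge, let $\mu(G)$ be the largest fraction of its edges that lie in a cut. The only hardness result that we use is the following consequence of the PCP theorem.

**Theorem 1** ([2, 20]) *There are rational constants $0<\sigma_0<\sigma_1\le1$ such that it is NP-hard to distinguish graphs with $\mu(G)\ge\sigma_1$ from graphs with $\mu(G)\le\sigma_0$.*

We fix these constants, together with a positive integer $\kappa$ such that $\sigma_1-\sigma_0\ge1/\kappa$.

## 3 Reduction

Let $G=(V,E)$ be an instance of the problem in Theorem 1, and put $d:=\lceil\log(|V|+|E|)\rceil\ge2$. Let $q$ be the smallest power of 2 with $q\ge d+2$, and let $\mathbb F$ be the field with $q$ elements. Define

$$P:=\mathbb F^d,\qquad r:=2(q-1)^2,\qquad \alpha:=\frac1{20\kappa\, r(r-1)}.$$

Then $r=\Theta(d^2)$ and $\alpha=\Theta(d^{-4})$. We identify the vertices of $G$ with distinct points of $\{0,1\}^d\subseteq P$.

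We begin with the parity tests. For a vertex $v$ and a triple $(y_1,y_2,y_3)\in P^3$, the *queries of $v$* are the $(q-1)^2$ points

$$v+ay_1+by_2+ab\,y_3\qquad(a,b\in\mathbb F\setminus\{0\}),\tag{1}$$

counted with multiplicity. A *test* consists of an edge of $G$ and one triple for each of its two ends. Let $W$ be the set of tests, so that $|W|=|E||P|^6$.

A test $\omega$ has $r$ queries $z_1(\omega),\dots,z_r(\omega)$. We list them first by end, using a fixed orientation of $G$, and then by a fixed order of the pairs $(a,b)$. The symbols $\mathbb E_\omega$ and $\Pr_\omega$ refer to a uniformly random test.

Next we define a weighted instance. Put $H:=\{2,4,\dots,r-2\}$ and

$$N_0:=P\cup(W\times H)\cup\{*\},$$

where $*$ is a new element. For $X\subseteq N_0$, define

$$p(X):=\frac{|X\cap P|}{|P|},\qquad s_\omega(X):=\sum_{i=1}^r\chi_X(z_i(\omega)),$$

and

$$\begin{aligned}
g(X)&:=\frac4{r(r-1)}\,\mathbb E_\omega\sum_{h\in H}\sum_{i=1}^r\max\{\chi_X(\omega,h),\chi_X(z_i(\omega))\},\\
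\ell(X)&:=\frac1{r(r-1)}\Big(r\,p(X)+4\,\mathbb E_\omega\sum_{h\in H}\big((r-h)\chi_X(\omega,h)+s_\omega(X)\big)\Big).
\end{aligned}$$

Since $|H|\le(r-1)/2$, we have

$$0\le p(X)\le1,\qquad0\le g(X)\le2,\qquad0\le\ell(X)\le5.\tag{2}$$

The *cost* and the *weight* of a non-empty set $X\subseteq N_0$ are

$$f(X):=1+\alpha p(X)+\frac{\alpha^2}2g(X),\qquad w(X):=\chi_X(*)+2\alpha p(X)+\alpha^2\ell(X).\tag{3}$$

The function $w$ is additive, and every element has positive weight. The function $f$ is a sum of terms $c\cdot\mathbf 1[X\cap C\ne\emptyset]$ of three kinds:

- one term with $C=N_0$ and $c=1$;
- for each $z\in P$, a term with $C=\{z\}$ and $c=\alpha/|P|$;
- for each $(\omega,h,i)$, a term with $C=\{(\omega,h),z_i(\omega)\}$ and $c=2\alpha^2/(r(r-1)|W|)$.

Finally we remove the weights. Put

$$D:=\alpha^{-2}\,r(r-1)\,|P|\,|W|.$$

For each term $(C,c)$ above, create $Dc$ new points and put them in the set of every element of $C$. Then replace each $j\in N_0$ by $D\,w(\{j\})$ copies, all having the same set of points. Call the resulting set system $\mathcal S_G$, and let $B$ be its size.

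**Lemma 1** *The system $\mathcal S_G$ is well-defined and can be constructed in time $2^{O(d\log d)}$. Moreover, $\log B=O(d\log d)$, and*

$$\theta(\mathcal S_G)=D\cdot\min_{X\subseteq N_0:\ *\in X}\frac{f(X)^2}{w(X)}.$$

*Proof* Since $1/\alpha$ is an integer, all the numbers $Dc$ and $Dw(\{j\})$ are positive integers. By (2) and (3), the system has at most $3D$ points and at most $8D$ sets. As $|P|=q^d$ and $q=O(d)$, we have $\log D=O(d\log d)$. This gives the bounds on size and time.

Let $Y$ be a non-empty set of copies, and let $X\subseteq N_0$ be the set of their originals. Then $\rho(Y)=Df(X)$ and $|Y|\le Dw(X)$, with equality when $Y$ contains all copies of the elements of $X$. Hence $\theta(\mathcal S_G)$ is $D$ times the minimum of $f(X)^2/w(X)$ over non-empty $X$. Adding $*$ to a non-empty set does not change its cost and does not decrease its weight. The minimum is therefore attained by a set containing $*$. □

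Define the threshold

$$\tau:=1-\frac{\alpha^2\sigma_1}{r(r-1)}+10\alpha^3.$$

Since $1/\kappa\le\sigma_1\le1$, we have $0<\tau\le1$. Given a relaxed approximation algorithm $\mathcal A$ for MkU and a positive integer $t$, we decide the problem of Theorem 1 as follows.

> **Algorithm 1**
>
> 1. Construct $\mathcal S_G^t$, and let $\rho$ be its coverage function.
> 2. Set $T:=(D\tau)^t$ and $\Gamma:=(1+10\alpha^3)^t$.
> 3. Run $\mathcal A$ on $(\mathcal S_G^t,k)$ for every $k$ from 1 to the number of sets.
> 4. If some returned set $X$ satisfies $\rho(X)^2<\Gamma T|X|$, answer "$\mu(G)\ge\sigma_1$". Otherwise answer "$\mu(G)\le\sigma_0$".

## 4 Analysis

We start with two properties of the tests.

**Lemma 2** *For distinct $i,i'\in\{1,\dots,r\}$, the pair $(z_i(\omega),z_{i'}(\omega))$ is uniformly distributed on $P^2$. Consequently, every $X\subseteq N_0$ satisfies*

$$\mathbb E_\omega\big[s_\omega(X)(s_\omega(X)-2)\big]=r(r-1)p(X)^2-r\,p(X).\tag{4}$$

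*Proof* Condition on the edge of the test. Each query in (1) is uniform because $a\ne0$. Queries of different ends use independent triples, so they are independent.

Two queries of the same end have coefficient vectors $(a,b,ab)$ and $(a',b',a'b')$ with $(a,b)\ne(a',b')$. Suppose that the second vector is $c$ times the first. Then $c\ne0$ and $c^2ab=c\,ab$, so $c=1$, a contradiction. The two vectors are therefore linearly independent, and the pair of queries is uniform on $P^2$.

It follows that $\mathbb E_\omega s_\omega(X)=rp(X)$ and $\mathbb E_\omega[s_\omega(X)(s_\omega(X)-1)]=r(r-1)p(X)^2$. Subtracting gives (4). □

The upper bound in the next lemma holds for arbitrary $X$. For this reason, the reduction needs no low-degree test.

**Lemma 3** *We have $\max_{X\subseteq P}\Pr_\omega[s_\omega(X)\text{ is odd}]=\mu(G)$.*

*Proof* Fix $X\subseteq P$. Choose an independent uniform triple for every vertex $v$, and let $\xi(v)$ be the parity of the number of queries of $v$ that lie in $X$. The two ends of each edge receive independent uniform triples, exactly as in a test. Thus $\Pr_\omega[s_\omega(X)\text{ is odd}]$ is the expected fraction of edges cut by $\xi$, which is at most $\mu(G)$.

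Conversely, let $\xi\colon V\to\{0,1\}$ define a maximum cut, and extend it by zero to $\{0,1\}^d$. Let $\phi$ be the multilinear polynomial over $\mathbb F$ that agrees with $\xi$ on $\{0,1\}^d$. Its degree is at most $d\le q-2$. Every univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F$. Since $\mathbb F$ has characteristic 2, this gives

$$\sum_{a\ne0}\phi(z+ay)=\phi(z)\qquad(z,y\in P).$$

Applying this identity twice, we obtain for every vertex $v$ and every triple

$$\sum_{a\ne0}\sum_{b\ne0}\phi\big(v+ay_1+b(y_2+ay_3)\big)=\sum_{a\ne0}\phi(v+ay_1)=\xi(v).\tag{5}$$

Choose an $\mathbb F_2$-linear map $\lambda\colon\mathbb F\to\mathbb F_2$ with $\lambda(1)=1$, and put $X:=\{z\in P\mid\lambda(\phi(z))=1\}$. Applying $\lambda$ to (5) shows that the number of queries of $v$ in $X$ always has parity $\xi(v)$. Hence $s_\omega(X)$ is odd exactly when the edge of $\omega$ is cut by $\xi$. □

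We now express the maximum cut through the function

$$\Psi(X):=p(X)^2+g(X)-\ell(X),$$

whose value does not depend on whether $*\in X$. Put $\bar\mu:=\mu(G)/(r(r-1))$.

**Lemma 4** *We have $\min_{X\subseteq N_0}\Psi(X)=-\bar\mu$.*

*Proof* Fix $X\cap P$, and abbreviate $p(X)$ and $s_\omega(X)$ to $p$ and $s_\omega$. For each $(\omega,h)\in W\times H$, the expression

$$\sum_{i=1}^r\max\{\chi_X(\omega,h),\chi_X(z_i(\omega))\}-(r-h)\chi_X(\omega,h)-s_\omega$$

equals $0$ if $(\omega,h)\notin X$, and equals $h-s_\omega$ otherwise. Its minimum is $-(s_\omega-h)^+$, and these choices can be made independently for all pairs $(\omega,h)$. With $X\cap P$ fixed, the minimum of $r(r-1)\Psi(X)$ is therefore

$$r(r-1)p^2-rp-4\,\mathbb E_\omega\sum_{h\in H}(s_\omega-h)^+ .$$

By (4), this equals

$$\mathbb E_\omega\Big[s_\omega(s_\omega-2)-4\sum_{h\in H}(s_\omega-h)^+\Big].\tag{6}$$

Let $s$ be an integer with $0\le s\le r$, and recall that $r$ is even.

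- If $s=2c$, then $\sum_{h\in H}(s-h)^+=c(c-1)$ and $s(s-2)=4c(c-1)$.
- If $s=2c+1$, then $\sum_{h\in H}(s-h)^+=c^2$ and $s(s-2)=4c^2-1$.

Thus (6) equals $-\Pr_\omega[s_\omega\text{ is odd}]$. Minimizing over $X\cap P$ and applying Lemma 3 proves the claim. □

**Lemma 5** *If $\mu(G)\ge\sigma_1$, then $\theta(\mathcal S_G)\le D\tau$. If $\mu(G)\le\sigma_0$, then $\theta(\mathcal S_G)\ge(1+10\alpha^3)D\tau$.*

*Proof* Let $X\subseteq N_0$ contain $*$. Expanding (3) gives

$$\frac{f(X)^2}{w(X)}=1+\frac{\alpha^2\Psi(X)+e(X)}{w(X)},\qquad e(X):=\alpha^3p(X)g(X)+\frac{\alpha^4}4g(X)^2.\tag{7}$$

By (2), we have $0\le e(X)\le3\alpha^3$ and $1\le w(X)\le1+7\alpha$.

By Lemma 4, the ratio in (7) is always at least $1-\alpha^2\bar\mu$. For a minimizer of $\Psi$ that contains $*$, it is at most

$$1-\frac{\alpha^2\bar\mu}{1+7\alpha}+3\alpha^3\le1-\alpha^2\bar\mu+10\alpha^3,$$

where we used $1/(1+7\alpha)\ge1-7\alpha$ and $\bar\mu\le1$. Lemma 1 now yields

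$$1-\alpha^2\bar\mu\le\frac{\theta(\mathcal S_G)}D\le1-\alpha^2\bar\mu+10\alpha^3.\tag{8}$$

If $\mu(G)\ge\sigma_1$, the right-hand side of (8) is at most $\tau$. If $\mu(G)\le\sigma_0\le\sigma_1-1/\kappa$, the left-hand side is at least

$$\tau-10\alpha^3+\frac{\alpha^2}{\kappa r(r-1)}=\tau+10\alpha^3\ge(1+10\alpha^3)\tau.\qquad\square$$

The next lemma amplifies this small gap.

**Lemma 6** *For all set systems $\mathcal S$ and $\mathcal S'$, we have $\theta(\mathcal S\otimes\mathcal S')=\theta(\mathcal S)\,\theta(\mathcal S')$.*

*Proof* Let $\rho,\rho',\rho''$ be the coverage functions of $\mathcal S,\mathcal S',\mathcal S\otimes\mathcal S'$, and write $\theta:=\theta(\mathcal S)$ and $\theta':=\theta(\mathcal S')$. Since $\rho''(X\times X')=\rho(X)\rho'(X')$, we have $\theta(\mathcal S\otimes\mathcal S')\le\theta\theta'$.

For the converse, let $Z\subseteq N\times N'$. For $j\in N$, define

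$$Z_j:=\{j'\in N'\mid(j,j')\in Z\},\qquad x_j:=\sqrt{|Z_j|}.$$

Number $N$ as $\{1,\dots,m\}$ so that $x_1\ge\dots\ge x_m$. Put $x_{m+1}:=0$ and $[j]:=\{1,\dots,j\}$.

Exactly $\rho([j])-\rho([j-1])$ points $u$ belong to $S_j$ and to no earlier set. For each such $u$, the sets indexed by $Z$ cover at least $\rho'(Z_j)\ge\sqrt{\theta'}\,x_j$ points with first coordinate $u$. Hence

$$\rho''(Z)\ge\sqrt{\theta'}\sum_{j=1}^m\big(\rho([j])-\rho([j-1])\big)x_j=\sqrt{\theta'}\sum_{j=1}^m(x_j-x_{j+1})\rho([j]).$$

The last sum is the Lovász extension of $\rho$ at $x=(x_1,\dots,x_m)$. We have $\rho([j])\ge\sqrt\theta\,\|\chi_{[j]}\|_2$ and $x=\sum_j(x_j-x_{j+1})\chi_{[j]}$, where all coefficients are non-negative. The triangle inequality therefore gives

$$\rho''(Z)\ge\sqrt{\theta\theta'}\sum_{j=1}^m(x_j-x_{j+1})\|\chi_{[j]}\|_2\ge\sqrt{\theta\theta'}\,\|x\|_2=\sqrt{\theta\theta'|Z|}.\qquad\square$$

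**Lemma 7** *Let $\mathcal A$ be a relaxed $R$-approximation algorithm, and let $n$ be the size of $\mathcal S_G^t$. If $n$ is sufficiently large and $R(n)^3<\Gamma$, then Algorithm 1 answers correctly.*

*Proof* If $\mu(G)\le\sigma_0$, Lemmas 5 and 6 give $\theta(\mathcal S_G^t)\ge\Gamma T$. Then no set passes the check in Step 4.

If $\mu(G)\ge\sigma_1$, the same lemmas give a non-empty set $X^*$ with $\rho(X^*)^2\le T|X^*|$. For $k=|X^*|$, the algorithm $\mathcal A$ returns a set $X$ with $|X|\ge|X^*|/R(n)$ and $\rho(X)\le R(n)\rho(X^*)$. Thus

$$\frac{\rho(X)^2}{|X|}\le R(n)^3\,T<\Gamma T,$$

and $X$ passes the check. □

**Theorem 2** *The following statements hold for* MkU.

1. *Let $\varepsilon\in(0,1)$ and $R(n)=2^{(\log n)^{1-\varepsilon}}$. Unless $\mathsf{NP}\subseteq\mathsf{QP}$, there is no relaxed $R$-approximation algorithm running in quasi-polynomial time.*
2. *Let $R(n)=n^{1/(\log\log n)^{14}}$. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, there is no relaxed $R$-approximation algorithm running in polynomial time.*

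*In particular, both statements hold for ordinary approximation algorithms.*

*Proof* Suppose that such an algorithm exists, and use it in Algorithm 1. We may assume that $d$ is large, since graphs of bounded size can be handled directly. The system $\mathcal S_G$ has at least two sets, so the size $n$ of $\mathcal S_G^t$ satisfies

$$t\le\log n\le t\log B=O(t\,d\log d).\tag{9}$$

Since $\alpha=\Theta(d^{-4})$, we also have

$$\log\Gamma=\Theta(t/d^{12}).\tag{10}$$

For the first statement, take $t:=d^{\lceil14/\varepsilon\rceil}$. By (9),

$$\log R(n)\le(t\log B)^{1-\varepsilon}\le\frac{t\log B}{t^\varepsilon}=O\Big(\frac{t\log d}{d^{13}}\Big).$$

Together with (10), this gives $R(n)^3<\Gamma$ for large $d$, so Algorithm 1 is correct by Lemma 7. As $\log n=d^{O(1)}$, its running time is $2^{d^{O(1)}}$, which is quasi-polynomial in the size of $G$. Theorem 1 then implies $\mathsf{NP}\subseteq\mathsf{QP}$.

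For the second statement, fix any rational $\eta>0$ and take $t:=2^{\lceil\eta d\rceil}$. By (9), we have $\log\log n\ge\eta d$, and hence

$$\log R(n)\le\frac{t\log B}{(\eta d)^{14}}=O\Big(\frac{t\log d}{d^{13}}\Big).$$

Again Algorithm 1 is correct for large $d$. Its running time is $2^{O(td\log d)}$, which is at most $2^{(|V|+|E|)^{2\eta}}$ for large $d$. Every language in NP reduces to the problem of Theorem 1 in polynomial time, and $\eta$ is arbitrary. Therefore $\mathsf{NP}\subseteq\mathsf{SUBEXP}$. □

## A Consequences for Two Related Problems

In the *densest subhypergraph problem*, we are given a set system and an integer $u\ge0$, and we maximize $|X|$ subject to $\rho(X)\le u$. In the *balanced biclique problem*, we are given a bipartite graph, and we seek a subgraph $K_{b,b}$ with $b$ as large as possible.

**Corollary 1** *Let $\varepsilon\in(0,1)$. Unless $\mathsf{NP}\subseteq\mathsf{QP}$, neither problem has a polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation algorithm. Here $n$ is the size of the set system or the number of vertices, respectively.*

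*Proof* Put $R(n):=2^{(\log n)^{1-\varepsilon}}$. From an $R$-approximation algorithm for either problem, we build a relaxed approximation algorithm for an instance $(\mathcal S,k)$ of MkU of size $n$.

For densest subhypergraph, run the algorithm for $u=0,1,\dots,|U|$ and list its outputs. For $u=\mathsf{OPT}$, the output satisfies $\rho(X)\le\mathsf{OPT}$ and $|X|\ge k/R(n)$. Theorem 2 applies.

For balanced biclique, first list $\{j\mid S_j=\emptyset\}$, which handles the case $\mathsf{OPT}=0$. Otherwise, regard $U$ as a subset of a field $\mathbb K$ whose order $Q$ is a power of 2 with $2|U|\le Q<4|U|$. For each $u=1,\dots,|U|$, choose $I\subseteq\mathbb K$ with

$$|I|=\lfloor Q/(2u)\rfloor\ge Q/(4u).$$

Form a bipartite graph with $Q^2/2$ copies of each $j\in N$ on the left and $k$ copies of each $(x,y)\in\mathbb K^2$ on the right. Join copies of $j$ and $(x,y)$ when $S_j$ is disjoint from $\{x+iy\mid i\in I\}$. This graph has at most $24n^3$ vertices. Run the algorithm on it, and list the set $X$ of indices $j$ that have a copy in the returned biclique.

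Consider $u=\mathsf{OPT}$, and put $R':=R(24n^3)$. For uniform $(x,y)$, the points $x+iy$ $(i\in I)$ are uniform and pairwise independent. By the union bound, they all avoid the union of an optimal solution with probability at least $1/2$. The graph thus contains a balanced biclique with $kQ^2/2$ vertices on each side.

The returned biclique has at least $kQ^2/(2R')$ vertices on each side. Hence $|X|\ge k/R'$, and the points $x+iy$ all avoid $\bigcup_{j\in X}S_j$ with probability at least $1/(2R')$. If $\rho(X)>0$, Chebyshev's inequality bounds this probability from above by

$$\frac Q{|I|\,\rho(X)}\le\frac{4u}{\rho(X)}.$$

Therefore $\rho(X)\le8R'\cdot\mathsf{OPT}$. Since $8R'\le2^{(\log n)^{1-\varepsilon/2}}$ for large $n$, Theorem 2 applies with $\varepsilon/2$. □

For balanced biclique, Khot [14] proved a larger, polynomial hardness factor under the stronger assumption that NP has no randomized subexponential-time algorithms.
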